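# A direct proof of the Back Door theorem for singular manipulations of Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Thwaites' Back Door theorem for singular manipulations of Chain Event Graphs (CEGs). The hypotheses are his two conditions, which presuppose that each manipulated edge is used with positive probability in the idle system. We divide the root-to-sink paths into cells on which manipulating is the same as conditioning, and the theorem follows from three equalities and a sum. The proof needs no Limited Memory lemma and no preliminary adjustment formula, and it allows any effect event. The same method gives his stage-based Back Door expression and both of his Front Door expressions, under their respective conditions and whenever they are defined.

*Keywords:* Back Door theorem; Causal identifiability; Chain Event Graph; Front Door theorem; Singular manipulation

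## 1. Introduction

This paper concerns the calculation of the effects of a manipulation from probabilities in the idle (unmanipulated) system. For Bayesian Networks (BNs) the best known tools are Pearl's Back Door and Front Door theorems [3,4]. The Chain Event Graph (CEG) of Smith and Anderson [7] represents processes whose possible developments vary with their history, and causal analysis on it was developed in [9]. Thwaites [8] then proved a Back Door theorem for the class of *singular* manipulations, with a partition of the paths of the CEG playing the part of Pearl's blocking set.

The proof in [8] has two phases. The first expresses the manipulated probability as an average over the positions at which the manipulation acts. It compares the idle and manipulated graphs both upstream and downstream of these positions, and applies a Markov property, the Limited Memory lemma, in each graph. The second phase expands this average over the partition and substitutes the two conditions of the theorem. Yu and Smith [11] extend the theorem to stochastic manipulations, and describe their proof as an adaptation of this one. The shortest argument we know for BNs, due to Pearl [5], has the same outline. It quotes the formula for adjustment by the parents of the manipulated variable, and then carries out the second phase.

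Here one calculation replaces both phases. Group the paths into cells according to the manipulated position they visit and the element of the partition they belong to. Within a cell, the manipulation discards some paths and divides the probabilities of the others by a constant. Thwaites' first condition says that this is the constant which conditioning would use. His second says that the resulting conditional probability does not depend on the position. Adding over the cells proves the theorem.

The description of a manipulation as a division is not ours. It is a form of the truncated factorisation, from which Pearl observes that an intervention acts as conditioning within each configuration of the parents [4, Section 3.2.3], and it also underlies inverse probability weighting [2]. It is written out for CEGs in [11, Eq. (3.7)] and for staged trees in [10, Definition 2]. Görgen and Smith [1] give a related description by differentiation. Our contribution is to apply it directly to the finer cells, where it gives the whole theorem at once.

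Section 2 sets out the notation. Section 3 treats the Back Door theorem and Section 4 the Front Door theorem, and Section 5 compares the proofs. All proofs are in Appendix A, and none relies on a cited result.

## 2. Definitions and notation

A CEG is constructed from an event tree by merging vertices with the same future [7,8]. We need only the following features of the result.

A CEG $\mathcal C$ is a finite directed acyclic graph, possibly with parallel edges, with a single root $w_0$ and a single sink $w_\infty$. Its non-sink vertices are called *positions*. Each edge $e$ has a *primitive probability* $\theta(e)$, and these sum to 1 over the edges leaving any position. The set of root-to-sink paths is $\Omega$, and a path $\lambda$ has probability

$$\pi(\lambda)=\prod_{e\in\lambda}\theta(e). \tag{2.1}$$

An *event* is any subset of $\Omega$, and commas between events denote intersection. We write $\Lambda(w)$ for the set of paths through the position $w$, and $\Lambda(e)$ for the set of paths using the edge $e$. If $e$ leaves $w$, then

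$$\pi(\Lambda(e))=\theta(e)\,\pi(\Lambda(w)). \tag{2.2}$$

In [8] this is the definition of a primitive probability. It can also be read from (2.1). By induction backwards from the sink, the products along the paths from any vertex to $w_\infty$ sum to 1. So each side of (2.2) is $\theta(e)$ times the sum of the products along the paths from $w_0$ to $w$.

As usual, $\pi(\,\cdot\mid\Lambda)$ is defined when $\pi(\Lambda)>0$, and terms of weight zero are omitted from weighted sums.

## 3. The Back Door theorem

### 3.1. Singular manipulations

The following restates [8, Definition 8].

**Definition 1** (*Singular manipulation*). Let $W_X$ be a set of positions such that each path in $\Omega$ visits exactly one of them. For each $w\in W_X$ choose an edge $e_w$ leaving $w$, and put

$$\Lambda_x=\bigcup_{w\in W_X}\Lambda(e_w).$$

The *singular manipulation* to $\Lambda_x$ gives each $e_w$ probability 1, gives the other edges leaving $W_X$ probability 0, and changes nothing else.

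Let $\hat\pi$ be the distribution given by (2.1) with these new edge probabilities. The probability of an effect event $\Lambda_y$ after the manipulation is $\pi(\Lambda_y\parallel\Lambda_x)=\hat\pi(\Lambda_y)$. In [8] the paths outside $\Lambda_x$ are pruned. Keeping them with probability zero makes no difference to $\hat\pi$.

We write $p_w=\theta(e_w)$ for the idle probability of the chosen edge. Note that $\Lambda(w)\cap\Lambda_x=\Lambda(e_w)$.

### 3.2. The theorem for singular manipulations

Let $\{\Lambda_z\}$ be a partition of $\Omega$. Thwaites' conditions, numbered as in [8], are

$$\pi(\Lambda_z\mid\Lambda(e_w))=\pi(\Lambda_z\mid\Lambda(w)), \tag{3.1}$$

$$\pi(\Lambda_y\mid\Lambda(e_w),\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z). \tag{3.2}$$

Condition (3.1) presupposes that $\pi(\Lambda(e_w))>0$, and we make this explicit. (A remark in Appendix A covers a reading of the conditions which allows this probability to be zero.) The event $\Lambda(e_w)\cap\Lambda_z$ may be empty, as happens in [8, Example 4], so we require (3.2) only where its left side is defined.

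**Theorem 1** (*Back Door theorem*). *Consider a singular manipulation with $\pi(\Lambda(e_w))>0$ for all $w\in W_X$. Let $\Lambda_y$ be any event and $\{\Lambda_z\}$ a partition of $\Omega$. Suppose that, for all $w\in W_X$ and all $z$, condition* (3.1) *holds, and condition* (3.2) *holds whenever its left side is defined. Then*

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\pi(\Lambda_z). \tag{3.3}$$

The proof is the first item of Appendix A.

This contains [8, Theorem 1], where $\Lambda_y$ is specified by edges leaving a second set of positions $W_Y$, none of which precedes a member of $W_X$. As in [8], the events $\Lambda_z$ may depend on what happens before the manipulation, after it, or both.

**Example 1** (*The cells of the proof*). A disease is mild (position $w_1$) or severe (position $w_2$) with equal probability. Patients are treated with probabilities $p_{w_1}=1/4$ and $p_{w_2}=3/4$. Whether or not they are treated, a complication follows with probability $1/3$ in mild cases and $2/3$ in severe ones. Patients without it recover. Patients with it recover with probability $1/2$ if treated and $1/4$ if not.

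Let $\Lambda_x$ be *treated* and $\Lambda_y$ be *recovers*, and partition by whether the complication occurs. Both conditions hold. There are four cells $B=\Lambda(w)\cap\Lambda_z$, and we write $B'$ for the treated part of $B$.

| Cell $B$ | $\pi(B)$ | $\pi(B')$ | $\pi(\Lambda_y\mid B')$ | $\hat\pi(\Lambda_y,B)$ |
|---|---|---|---|---|
| mild, complication | 1/6 | 1/24 | 1/2 | 1/12 |
| mild, none | 1/3 | 1/12 | 1 | 1/3 |
| severe, complication | 1/3 | 1/4 | 1/2 | 1/6 |
| severe, none | 1/6 | 1/8 | 1 | 1/6 |

In each row, dividing $\pi(B')$ by $p_w$ restores $\pi(B)$. So treating everybody moves probability only within cells, and the last entry is $\pi(\Lambda_y\mid B')\,\pi(B)$. The last column sums to $3/4$, in agreement with the value $\frac12\cdot\frac12+1\cdot\frac12$ given by (3.3).

### 3.3. Partitions built from $W_X$

Positions with the same value of $p_w$ can be pooled.

**Corollary 1.** *Consider a singular manipulation with $\pi(\Lambda(e_w))>0$ for all $w\in W_X$. Divide $W_X$ into blocks $u$ on each of which $p_w$ is constant, and put $\Lambda(u)=\bigcup_{w\in u}\Lambda(w)$. Then Theorem* 1 *remains true with $\Lambda(w)$ and $\Lambda(e_w)$ replaced in* (3.1) *and* (3.2) *by $\Lambda(u)$ and $\Lambda(u)\cap\Lambda_x$. In particular, for every event $\Lambda_y$,*

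$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_u\pi(\Lambda_y\mid\Lambda_x,\Lambda(u))\,\pi(\Lambda(u)). \tag{3.4}$$

A *stage* is a set of positions whose outgoing edges are matched so as to have equal probabilities. When the blocks are stages and the chosen edges match within each, (3.4) is the expression of [8, Section 3.4]. It is a form of Rosenbaum and Rubin's stratification by the propensity score [6]. The connection between stages and propensity scores is made in [10].

## 4. The Front Door theorem

### 4.1. The theorem for singular manipulations

Suppose now, as in [8, Section 4], that the edges leaving each $w\in W_X$ are labelled $e_w^1,\dots,e_w^m$, with $e_w^1=e_w$. The edges with $i>1$ may have probability zero. Put $\Lambda_x^i=\bigcup_{w\in W_X}\Lambda(e_w^i)$, so that $\Lambda_x^1=\Lambda_x$. Thwaites' Front Door conditions are

$$\pi(\Lambda_y\mid\Lambda(e_w^i),\Lambda_z)=\pi(\Lambda_y\mid\Lambda(w),\Lambda_z), \tag{4.1}$$

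$$\pi(\Lambda_z\mid\Lambda(e_w^i))=\pi(\Lambda_z\mid\Lambda_x^i). \tag{4.2}$$

Each is required only where its left side is defined.

**Theorem 2** (*Front Door theorem*). *Consider a singular manipulation, labelled as above, with $\pi(\Lambda(e_w))>0$ for all $w\in W_X$. Let $\Lambda_y$ be any event, and let the partition $\{\Lambda_z\}$ satisfy* (4.1) *and* (4.2) *for all $w$, $i$ and $z$. Suppose that $\pi(\Lambda_x^i,\Lambda_z)>0$ whenever $\pi(\Lambda_z\mid\Lambda_x)\,\pi(\Lambda_x^i)>0$. Then*

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_i\pi(\Lambda_y\mid\Lambda_x^i,\Lambda_z)\,\pi(\Lambda_x^i). \tag{4.3}$$

The last hypothesis says only that the right side of (4.3) is defined. This is [8, Theorem 2], again with no restriction on the form of $\Lambda_y$.

### 4.2. The alternative form

The next result gives [8, Corollary 1]. It needs no common labelling of the edges other than the $e_w$.

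**Corollary 2.** *Consider a singular manipulation with $\pi(\Lambda(e_w))>0$ for all $w\in W_X$. Let $\Lambda_y$ be any event, and let the partition $\{\Lambda_z\}$ satisfy* (4.1) *and* (4.2) *for $i=1$ and all $w$ and $z$. Then*

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_{w\in W_X}\pi(\Lambda_y\mid\Lambda(w),\Lambda_z)\,\pi(\Lambda(w)).$$

## 5. Discussion

Most of the proof of the Back Door theorem in [8] is spent on reaching

$$\hat\pi(\Lambda_y)=\sum_{w\in W_X}\pi(\Lambda(w))\,\pi(\Lambda_y\mid\Lambda(e_w)). \tag{5.1}$$

That derivation uses the Limited Memory lemma, its extension from positions to edges and unions, the invariance of upstream probabilities, the invariance of downstream probabilities, and the special form of $\Lambda_y$. None of these appears in our proof. We use only the fact that one factor of each path probability changes, together with the meaning (2.2) of that factor.

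Pearl's argument [5] starts from the BN counterpart of (5.1). A self-contained version of it must first derive that formula, and then introduce a sum over $z$, factorise, substitute and sum out the parents. We do not pass through (5.1). The one calculation (A.2) gives the general theorem, and (5.1) is its special case in which the partition is $\{\Lambda(w)\}$.

The calculation also explains the first condition. Since $\hat\pi(B)=\pi(B')/p_w$, condition (3.1) holds exactly when the manipulation preserves the probability of every cell. It is therefore immaterial whether the partition lies upstream or downstream of the manipulation.

We have simplified the passage from the conditions to the probability expressions. Checking the conditions on the topology of a particular CEG is a separate task, for which the Limited Memory lemma remains useful [8, Section 3.3]. We make no claim that the conditions are necessary for identifiability.

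## Appendix A

**Proof of Theorem 1.** A path through $w\in W_X$ visits no other position of $W_X$. So the manipulation deletes the factor $p_w$ from its probability if it uses $e_w$, and makes its probability zero otherwise. Hence, for every event $\Lambda$,

$$\hat\pi(\Lambda,\Lambda(w))=\frac{\pi(\Lambda,\Lambda(e_w))}{p_w}. \tag{A.1}$$

Fix a cell $B=\Lambda(w)\cap\Lambda_z$ and put $B'=\Lambda(e_w)\cap\Lambda_z$. Multiplying (3.1) by $\pi(\Lambda(e_w))=p_w\,\pi(\Lambda(w))$ gives $\pi(B')=p_w\,\pi(B)$. So if $\pi(B)>0$, then $\pi(B')>0$ and

$$\hat\pi(\Lambda_y,B)\overset{\text{(A.1)}}{=}\frac{\pi(\Lambda_y,B')}{p_w}\overset{(3.1)}{=}\pi(\Lambda_y\mid B')\,\pi(B)\overset{(3.2)}{=}\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\pi(B). \tag{A.2}$$

If $\pi(B)=0$, then $\hat\pi(B)=0$ by (A.1). The cells with a given $z$ partition $\Lambda_z$, so summing over $w$ and then $z$ gives (3.3). $\square$

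**Remark** (*Chosen edges of probability zero*). Suppose that $\pi(\Lambda(e_w))=0$. If $\pi(\Lambda(w))=0$, then every route to $w$ contains an unmanipulated edge of probability zero. So $\hat\pi(\Lambda(w))=0$, and $w$ can be ignored.

Otherwise $p_w=0$, and one can still give a meaning to conditioning on $\Lambda(e_w)$ by formally cancelling $p_w$. This amounts to defining

$$\pi(\Lambda\mid\Lambda(e_w))=\hat\pi(\Lambda,\Lambda(w))\big/\pi(\Lambda(w)).$$

Then (3.1) reads $\hat\pi(B)=\pi(B)$, and (3.2) reads $\hat\pi(\Lambda_y\mid B)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)$. Their product equates the two ends of (A.2). So (3.3) holds under this reading also, provided that its right side is defined.

**Proof of Corollary 1.** Let $p_u$ be the common value of $p_w$ on $u$. Summing (A.1) and (2.2) over $w\in u$ gives

$$\hat\pi(\Lambda,\Lambda(u))=\frac{\pi(\Lambda,\Lambda(u),\Lambda_x)}{p_u},\qquad \pi(\Lambda(u),\Lambda_x)=p_u\,\pi(\Lambda(u)).$$

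The proof of Theorem 1 now applies with $B=\Lambda(u)\cap\Lambda_z$ and $B'=B\cap\Lambda_x$.

For (3.4), take $\{\Lambda_z\}$ to be $\{\Lambda(u)\}$. The pooled condition (3.1) reads $1=1$ or $0=0$. The left side of the pooled condition (3.2) is defined only when $\Lambda_z=\Lambda(u)$, and then the two sides are identical. $\square$

**Proof of Theorem 2.** Fix $z$. If $\pi(\Lambda_z\mid\Lambda_x)=0$, then $\hat\pi(\Lambda_z)=0$ by (A.1), and $z$ contributes to neither side of (4.3). Otherwise (4.2) with $i=1$ gives $\pi(\Lambda(e_w),\Lambda_z)>0$, so that

$$r_w=\pi(\Lambda_y\mid\Lambda(w),\Lambda_z)$$

is defined for every $w\in W_X$. Discard any $i$ with $\pi(\Lambda_x^i)=0$. For the remaining $i$ we have $\pi(\Lambda_z\mid\Lambda_x^i)>0$ by hypothesis, and

$$\pi(\Lambda_y,\Lambda_z,\Lambda(e_w^i))=r_w\,\pi(\Lambda_z\mid\Lambda_x^i)\,\pi(\Lambda(e_w^i)). \tag{A.3}$$

Indeed, both sides vanish if $\pi(\Lambda(e_w^i))=0$, and otherwise this is the chain rule with (4.1) and (4.2) substituted.

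We sum (A.3) in two ways. First take $i=1$, divide by $p_w$, and sum over $w$. By (A.1) and (2.2),

$$\hat\pi(\Lambda_y,\Lambda_z)=\pi(\Lambda_z\mid\Lambda_x)\sum_w r_w\,\pi(\Lambda(w)). \tag{A.4}$$

Next divide (A.3) by $\pi(\Lambda_z\mid\Lambda_x^i)$, and sum over both $w$ and $i$:

$$\sum_i\pi(\Lambda_y\mid\Lambda_x^i,\Lambda_z)\,\pi(\Lambda_x^i)=\sum_w r_w\,\pi(\Lambda(w)).$$

Substituting this into (A.4) and summing over $z$ gives (4.3). $\square$

**Proof of Corollary 2.** As above, only those $z$ with $\pi(\Lambda_z\mid\Lambda_x)>0$ contribute. For these, the derivation of (A.4) used only the case $i=1$. Sum (A.4) over $z$. $\square$
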